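# Label-Free Regularization for SIR: Zero or Ninety Degrees of Worst-Case Bias for Light-Tailed Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold regularization was proposed for sliced inverse regression (SIR) as a remedy for predictors that are not elliptically distributed. We study how much any regularizer computed from the predictors alone can achieve. We allow every rule that knows the predictor law exactly and sees the labels only through the population slice frequencies and slice means. For a single index and any fixed predictor law with an exponential moment, the best worst-case bias over all links is zero if the law is elliptical and 90 degrees otherwise. The latter value is approached as the signal weakens. With only second moments the guaranteed gap is 45 degrees, and this is sharp. For balanced binary responses, finite fourth moments and signals below an explicit threshold, we also determine the optimal bias up to a universal factor. The main tool is a waist theorem for rational maps on real projective space.

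## 1 Introduction

SIR [16] estimates a subspace $B$ with $Y\perp X\mid B^TX$ from the means of the predictors $X$ within slices of the response $Y$. It is valid when $X$ is elliptically distributed, which data on a manifold seldom are. Bian and Tao [3] therefore added a graph Laplacian regularizer, built from labeled and unlabeled predictors, and proved that it converges at rate root-n. This leaves open how close the limiting solution is to $B$, and whether a better kernel, weight or regularizer could remove the bias.

We answer the second question for all regularizers that do not use the labels, and for each predictor law separately. If the law has an exponential moment and is not elliptical, some single-index models share the same slice means and yet have widely spread directions. Every possible output is almost orthogonal to one of them. Thus, in the worst case over links, no such regularizer improves on plain SIR, even with unlimited unlabeled data. These models have weak signals, so we also give bounds at a prescribed signal level and for monotone links.

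The closest earlier results concern plain SIR. Eaton's theorem [8] implies that it is valid for all directions and links only under ellipticity. Duan and Li [7] bounded its bias from above, and Hall and Li [9] showed that, under regularity conditions, the required linearity nearly holds for most directions in high dimension. The minimax bounds in [12,17] describe sampling error in models where SIR is valid. None of these results excludes a correction based on the predictor law. Indeed, Chow's argument [5] shows that the law and the slice means determine a noiseless threshold response. Consistent methods for non-elliptical predictors exist [2,11,15], but they correlate the labels with nonlinear functions of $X$. Our results show that some such additional use of the labels is necessary.

Section 2 defines the class of rules. Section 3 proves the dichotomy, and Section 4 bounds the size of the bias. Section 5 gives examples, including those that show sharpness. Section 6 proves the lemmas, and Section 7 concludes.

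## 2 Label-Free Regularization for SIR

Throughout, $X\in R^p$, $p\ge2$, has law $P$ with finite nonsingular covariance. We standardize it so that $E(X)=0$ and $\mathrm{Cov}(X)=I$, and then elliptical means spherical. A direction is a line through the origin. Angles between directions lie in $[0,\pi/2]$.

### 2.1 Sliced Inverse Regression

A *model* is a unit vector $\beta$ together with a measurable *link* $g:R\to[-1,1]$ such that $Eg(\beta^TX)=0$. It defines a balanced response $Y\in\{-1,1\}$ by $E(Y|X)=g(\beta^TX)$. Its *summary* is

$$m=E(YX)=E\big(Xg(\beta^TX)\big).$$

The two slice means are $\pm m$, so the SIR matrix is $\Gamma=\mathrm{Cov}(E(X|Y))=mm^T$ and SIR returns the direction $m$. We call $s=\|m\|$ the *signal*.

**Remark 2.1** Adding independent Gaussian noise to $Y$ gives a continuous response whose whole inverse regression curve is determined by $m$. Our lower bounds therefore hold for any number of slices.

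### 2.2 Label-Free Rules

The manifold regularized SIR of [3] solves

$$\max_B\ trace\big((B^T\Sigma B)^{-1}B^T\Gamma B\big)-\eta\,trace\big((B^TSB)^{-1}B^TQB\big).\tag{1}$$

Here $\Sigma$ is the covariance matrix, and $Q$ and $S$ are formed from the predictors with the graph Laplacian and the degree matrix. Their limits depend only on $P$ and the kernel. If the limit of $S$ is positive definite, the objective converges uniformly. The estimator then converges to the limiting maximizer whenever that is unique, and this maximizer is a function of $P$ and $m$.

Accordingly, a *rule* is any map $r$ from summaries to directions. It may depend on $P$ arbitrarily and need not be continuous. This covers the population version of (1), with any other label-free penalty, and with the kernel and $\eta$ chosen from $(P,m)$. Let $\mathcal A(m)$ be the set of directions of models with summary $m$. The optimal bias at signal $s$ is

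$$\Theta(P,s)=\inf_r\ \sup_{\|m\|=s}\ \sup_{\beta\in\mathcal A(m)}\angle(r(m),\beta),\tag{2}$$

where an empty supremum is zero.

**Remark 2.2** The quantity (2) can be positive even though the joint law identifies the direction. Suppose $P$ has a density that is positive on an open convex set and zero outside it. If $g(\beta^TX)=g_1(\beta_1^TX)$ almost surely for different directions, take the distributional derivative along a vector orthogonal to $\beta_1$ but not to $\beta$. It shows that $g$ is almost everywhere constant, so $m=0$.

## 3 Worst-Case Bias of the Regularization

The strongest conclusion needs the following condition.

**Condition 3.1** *For some integer $j\ge3$, $E\|X\|^j<\infty$ and the polynomial $F_j(\beta)=E(\beta^TX)^j$ is not constant on the unit sphere.*

Every non-spherical $P$ with $Ee^{c\|X\|}<\infty$ for some $c>0$ satisfies it. Otherwise all projections $\beta^TX$ with $\|\beta\|=1$ would have the same moments, hence the same law, and $P$ would be spherical.

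For a unit vector $\beta$, define the linear subspace

$$L_\beta=\{E(Xh(\beta^TX)):h\text{ bounded and measurable}\}.$$

**Lemma 3.1** *(a) If $m\in L_\beta$, then $\beta\in\mathcal A(sm)$ for all sufficiently small $s>0$.*

*(b) $L_\beta$ contains $\beta$, and it contains $\nabla F_j(\beta)$ whenever $E\|X\|^j<\infty$.*

*(c) $P$ is spherical if and only if $L_\beta=\mathrm{span}(\beta)$ for every $\beta$.*

*(d) If $L_\beta\ne\mathrm{span}(\beta)$ and $T=\beta^TX$, there is a smooth compactly supported $h$ with $Eh(T)=E(Th(T))=0$ and $E(Xh(T))\ne0$.*

**Lemma 3.2** *Let $d\ge1$, and let $\Omega\subset RP^d$ be the set where a given nonzero homogeneous polynomial does not vanish. Let each coordinate of $\psi:\Omega\to R^{d-1}$ be a ratio of homogeneous polynomials of equal degree, with no zero of the denominator in $\Omega$. For every $\gamma>0$ there is a fiber of $\psi$ that contains, for each unit vector $u$, a unit vector $\beta$ with $|u^T\beta|<\gamma$.*

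Both lemmas are proved in Section 6. For a continuous map on all of $RP^d$, some fiber meets every hyperplane. This follows from Yang's theorem [18]; see [14, Lemma 2.4] and the proof of [1, Theorem 2.8]. That result does not suffice here. Our map has singularities, and after they are resolved the large fiber could consist of limit points that belong to no model.

**Theorem 3.1** *(i) If $P$ is spherical, then $\Theta(P,s)=0$ for every $s>0$, and SIR attains this value.*

*(ii) If $P$ is not spherical, then $\Theta(P,s)\ge\pi/4$ for all sufficiently small $s>0$.*

*(iii) Under Condition 3.1, $\Theta(P,s)\to\pi/2$ as $s\to0$.*

*Proof.* Part (i) follows from Lemma 3.1(c). For (ii), some $L_\beta$ contains a unit vector $m\perp\beta$. Since also $m\in L_m$, both $\beta$ and $m$ belong to $\mathcal A(sm)$ for small $s$. Every direction is at angle at least $\pi/4$ from one of them.

For (iii), define the homogeneous polynomial maps

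$$v(\beta)=\|\beta\|^2\nabla F_j(\beta)-\big(\beta^T\nabla F_j(\beta)\big)\beta,\qquad \mu(\beta)=v_p(\beta)\beta-\beta_pv(\beta),$$

where subscripts on vectors denote coordinates. Condition 3.1 gives $v\not\equiv0$. Since $v(\beta)\perp\beta$, also $\mu\not\equiv0$. The last coordinate of $\mu$ vanishes identically, so $\mu_i\not\equiv0$ for some $i<p$.

Apply Lemma 3.2 with $d=p-1$, $\Omega=\{\mu_i\ne0\}$ and $\psi=(\mu_l/\mu_i)_{l\ne i,p}$. On the resulting fiber, $\mu(\beta)$ is a nonzero multiple of one fixed unit vector $m$. By Lemma 3.1(b), $m\in L_\beta$ for every $\beta$ in this fiber.

The open sets $\{u:|u^T\beta|<\gamma\}$, with $\beta$ in the fiber, cover the unit sphere. Choose a finite subcover. By Lemma 3.1(a), all the chosen directions belong to $\mathcal A(sm)$ once $s$ is small. Then $\Theta(P,s)\ge\arccos\gamma$, and $\gamma\in(0,1)$ is arbitrary. ∎

**Corollary 3.1** *If the support of $P$ is a compact connected submanifold of dimension less than $p$ and is not an ellipsoid, then $\Theta(P,s)\to\pi/2$ as $s\to0$.*

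*Proof.* The support of a spherical law is a union of concentric spheres. If it is connected and has empty interior, it is a single sphere. So $P$ is non-spherical and compactly supported, and Condition 3.1 holds. ∎

The corollary allows every density with full support. It therefore also applies to the law obtained by positive reweighting of the predictors, a remedy in the spirit of [6].

For several indices, no extra moments are needed and the argument is elementary.

**Theorem 3.2** *Let $P$ be non-spherical and $2\le k<p$. Consider any map from slice frequencies and slice means to $k$-dimensional subspaces. There is a response with $k+3$ classes and $Y\perp X\mid B^TX$, with $\dim B=\mathrm{rank}\,\Gamma=k$, such that $B$ contains a direction orthogonal to the output. If $P$ has a positive density on some ball, $B$ can be made the smallest sufficient subspace.*

*Proof.* Take $\beta$ and a unit vector $w\in L_\beta$ with $w\perp\beta$. Choose a $(k-1)$-dimensional $B_0\perp w$ containing $\beta$, with orthonormal basis $e_1,\dots,e_{k-1}$, and put $e_k=w$. By Lemma 3.1(b) and the choice of $w$, there are bounded centered functions $g_i$ of $B_0^TX$ with $E(Xg_i)=e_i$.

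For a $k$-dimensional $B\supset B_0$, let $h$ be a function of $B^TX$ with $|h|\le1$, $Eh=0$ and $E(Xh)=0$. For a small fixed $t>0$, let the class probabilities be

$$\frac{1+tg_1}{k+3},\ \dots,\ \frac{1+tg_k}{k+3},\quad\frac{1-t\sum_ig_i}{k+3},\quad\frac{1+h}{k+3},\quad\frac{1-h}{k+3}.$$

The frequencies and slice means do not depend on $B$ or $h$, and the means span $B_0+\mathrm{span}(w)$. We may thus choose $B$ to contain a direction orthogonal to the output.

For the last claim, take $p+2$ disjoint closed balls inside the projection onto $B$ of the given open ball. A nonzero combination $h$ of their indicators satisfies the $p+1$ linear constraints. Being compactly supported, $h$ is not invariant along any direction of $B$. Hence every sufficient subspace contains $B$. ∎

## 4 Size of the Optimal Bias

We measure the departure from sphericity by

$$\delta=\sup\big\{\|E(Xh(T))\|:\ T=\beta^TX,\ \|\beta\|=1,\ |h|\le1,\ Eh(T)=E(Th(T))=0\big\}.\tag{3}$$

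Each vector in (3) is orthogonal to its $\beta$. By Lemma 3.1(c,d), $\delta=0$ exactly when $P$ is spherical.

Write $\tilde X=(1,X^T)^T$ and $\kappa=\sup_{\|\theta\|=1}E(\theta^T\tilde X)^4$, which is finite under the moment assumption of [3]. Given $s>0$, set

$$\varepsilon=(4\kappa s^2)^{1/3},\qquad\chi(t)=\max(-\varepsilon,\min(\varepsilon,t)),\qquad\Psi(\theta)=E\big(\tilde X\chi(\theta^T\tilde X)\big),$$

and let $\mathbb B=\{\theta\in R^{p+1}:\|\theta\|\le2s\}$.

**Lemma 4.1** *Suppose $\varepsilon\le1/2$.*

*(a) For $\theta,\theta'\in\mathbb B$, we have $\Psi(\theta)-\Psi(\theta')=H(\theta-\theta')$ for a symmetric matrix $H$ with $(1-\varepsilon)I\preceq H\preceq I$.*

*(b) Let $\Pi$ be the orthogonal projection onto a subspace $V\subset R^{p+1}$. For $z\in V$ with $\|z\|\le s$, the equation $\Pi\Psi(\theta)=z$ has a unique solution in $\mathbb B\cap V$. The solution is continuous in $z$.*

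**Theorem 4.1** *If $\kappa<\infty$ and $0<s^2\le1/(32\kappa)$, then*

$$\frac12\arcsin\Big((1-\varepsilon)^2\min\Big\{1,\frac\delta s\Big\}\Big)\ \le\ \Theta(P,s)\ \le\ \arcsin\min\Big\{1,\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac\delta s\Big\}.\tag{4}$$

*Proof.* For $\|m\|=s$, put $z=(0,m)$ and let $\theta=(a,w)\in\mathbb B$ solve $\Psi(\theta)=z$. Lemma 4.1(a) gives $\theta=H^{-1}z$. Thus $w^Tm\ge s^2$, and

$$s\le\|w\|\le\frac s{1-\varepsilon},\qquad\|w-m\|\le\frac{\varepsilon s}{1-\varepsilon}.\tag{5}$$

The link $\chi(a+\|w\|t)$ shows that the direction $w$ belongs to $\mathcal A(m)$. Below, for a given $\beta$, let $T=\beta^TX$, let $V$ be the span of $(1,0)$ and $(0,\beta)$, and let $\Pi$ be the projection onto $V$.

For the upper bound, use the rule $r(m)=w$. Let $(\beta,g)$ have summary $m$, and solve $\Pi\Psi(\theta_*)=\Pi z$ in $\mathbb B\cap V$. Then $g(T)-\chi(\theta_*^T\tilde X)$ is a function of $T$, is bounded by $1+\varepsilon$, and is orthogonal to $1$ and $T$. Hence $\|z-\Psi(\theta_*)\|\le(1+\varepsilon)\delta$, and

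$$\mathrm{dist}(w,\mathrm{span}(\beta))\le\|\theta-\theta_*\|\le\frac{1+\varepsilon}{1-\varepsilon}\,\delta.$$

Dividing by $\|w\|\ge s$ proves the upper bound.

For the lower bound, assume $\delta>0$ and fix $0<c<\min\{\delta,s\}$. Choose $\beta$ and $h$ as in (3) so that $q=E(Xh(T))$ has norm $c$. For $b\in[0,s]$, solve $\Pi\Psi(\theta_b)=(0,b\beta)$ in $\mathbb B\cap V$. Then

$$g_b(T)=(1-\varepsilon)h(T)+\chi(\theta_b^T\tilde X)$$

is a link. Its summary $m_b$ is continuous in $b$, with $\|m_0\|<s$ and $\beta^Tm_s=s$. Choose $b$ with $\|m_b\|=s$, and define $z,\theta,w$ from $m=m_b$.

The vector $e=z-\Psi(\theta_b)=(0,(1-\varepsilon)q)$ is orthogonal to $V$. By Lemma 4.1(a),

$$e^T\theta=e^T(\theta-\theta_b)=e^TH^{-1}e\ge\|e\|^2.$$

So $w$ has a component of length at least $(1-\varepsilon)c$ orthogonal to $\beta$. By (5), $\sin\angle(w,\beta)\ge(1-\varepsilon)^2c/s$. Both directions belong to $\mathcal A(m)$, so every rule misses one of them by at least half this angle. Let $c$ increase to $\min\{\delta,s\}$. ∎

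In this range the optimal bias is thus of order $\min\{1,\delta/s\}$, with constants independent of $P$ and $p$. Restricting to monotone links does not restore consistency, even at large logistic slopes.

**Theorem 4.2** *(a) Over the models with nondecreasing link and $m\ne0$, the worst-case bias of every rule is at least half that of SIR.*

*(b) Suppose $L_\beta\ne\mathrm{span}(\beta)$, which holds for almost every $\beta$ under Condition 3.1. Every model with direction $\beta$ and link $\tanh(a+bt)$, $b>0$, shares its summary with a model that has a different direction and a smooth strictly increasing link.*

*Proof.* (a) Fix a unit vector $u$ and put $T=u^TX$. The vectors $E(Xh(T))$ with $h$ smooth and compactly supported span $L_u$, because a vector $w$ orthogonal to all of them has $E(w^TX|T)=0$. Choose such functions $h_1,\dots,h_l$ whose vectors form a basis.

Clipping $T$ at $\pm R$ gives a vector in $L_u$ that tends to $u$ as $R\to\infty$. Adding a combination of the $h_i$, with coefficients tending to zero, makes this vector exactly $u$. For large $R$ the resulting function is bounded and nondecreasing. After centering and scaling, it gives a monotone model with direction $u$ and summary $tu$, for every small $t>0$.

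Now let $(\beta,g)$ be a monotone model with summary $m\ne0$. For small $t$, the model $(\beta,tg)$ shares its summary with a monotone model of direction $m$. Every rule misses one of the two by at least $\angle(\beta,m)/2$.

(b) Under Condition 3.1, $L_\beta\neq\mathrm{span}(\beta)$ wherever the polynomial map $v$ of Theorem 3.1 is nonzero, hence almost everywhere. Take $h$ from Lemma 3.1(d), and put $q=E(Xh(\beta^TX))$. For small $|\tau|$, the function $G_\tau(t)=\tanh t+\tau h((t-a)/b)$ is strictly increasing with values in $(-1,1)$.

The map $\Phi(\tau,\theta)=E(\tilde XG_\tau(\theta^T\tilde X))$ is continuously differentiable. At $\tau=0$ and $\theta=(a,b\beta)$, its derivative in $\tau$ is $e=(0,q)$. Its derivative in $\theta$ is the positive definite matrix $J=E(\tilde X\tilde X^T\mathrm{sech}^2(\theta^T\tilde X))$. The implicit function theorem gives a curve $\theta(\tau)=(a(\tau),w(\tau))$ along which $\Phi$ is constant, with

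$$q^Tw'(0)=-e^TJ^{-1}e<0.$$

Since $q\perp\beta$, the direction $w(\tau)$ differs from $\beta$ for small $\tau\ne0$. ∎

## 5 Examples

### 5.1 Sharpness of the Lower Bounds

We first show that $\pi/4$ in Theorem 3.1(ii) cannot be increased, even for tails of order $\exp(-c\|x\|^\alpha)$ with $\alpha$ arbitrarily close to one.

Fix $0<\alpha<\alpha'<1$ and a small $\gamma>0$. Following Ingham [13], put $a_j=cj^{-1/\alpha'}$ and

$$\omega(t)=\prod_{j\ge1}\frac{\sin a_jt}{a_jt},\qquad\zeta(x)=\cos(x_1)\prod_{i=1}^p\omega(x_i).$$

At least $(c|t|/e)^{\alpha'}-1$ factors of $\omega(t)$ have modulus at most $1/e$. Hence $|\zeta(x)|\le C\exp(-c'\|x\|^{\alpha'})$. The Fourier transform $\hat\zeta$ is supported in $\pm e_1+[-A,A]^p$, where $A=\sum_ja_j$. For small $c$, this set avoids the origin and lies within angle $\gamma$ of the first coordinate axis $e_1$.

Let $f_0\propto\exp(-c_0\|x\|^\alpha)$ be a standardized density. For small $t>0$, $f_0+t\zeta$ is the density of a law $P_t$ with the same moments as $f_0$. It is not spherical, because $\hat\zeta$ is nonzero but vanishes on a line through the origin.

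If $\angle(\beta,e_1)>\gamma$, then $\nabla\hat\zeta$ vanishes on $\mathrm{span}(\beta)$. Thus $\int xh(\beta^Tx)\zeta(x)dx=0$ for all bounded $h$, and $L_\beta=\mathrm{span}(\beta)$. Every direction in $\mathcal A(m)$ therefore equals $m$ or is within $\gamma$ of $e_1$. The rule that returns a midpoint of $m$ and $e_1$ gives

$$\Theta(P_t,s)\le\pi/4+\gamma\quad\text{for all }s>0.$$

The same laws show that the factor $1/2$ in (4) is sharp. We have $0<\delta\le t\int\|x\||\zeta(x)|dx$. Fix $\rho\in(0,1]$, put $s=\delta/\rho$, and let $t\to0$, so that $\varepsilon\to0$. By (5) and the proof of the upper bound in (4), every direction in $\mathcal A(m)$ is within $\arcsin\rho+o(1)$ of $m$. Return the midpoint if $\mathcal A(m)$ contains a direction within $\gamma$ of $e_1$, and return $m$ otherwise. This gives

$$\limsup_{t\to0}\Theta(P_t,s)\le\tfrac12\arcsin\rho+2\gamma.$$

### 5.2 Sharpness of the Upper Bound

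Let $p=2$. Multiply the standard Gaussian density by $1+t\cos(\nu\varphi)$, where $\varphi$ is the polar angle, $\nu\ge3$ is an integer and $0<t\le1$. The resulting law $P_t$ is standardized, with $\kappa\le6$ and $0<\delta\le t$. Again put $s=\delta/\rho$, and fix $0<\rho'<\rho''<\rho$.

Some $\beta$ and $h$ in (3) have $\|E(Xh)\|\ge\rho''s$. So does every rotation of $\beta$ by a multiple of $2\pi/\nu$. Fix $m$ with $\|m\|=s$, and take any such rotation with $\sin\angle(\beta,m)\le\rho'$. With $\theta_*$ as in the proof of Theorem 4.1, the vector $e=z-\Psi(\theta_*)$ is orthogonal to $V$. For small $t$,

$$\|e\|\le\rho's+\|\Psi(\theta_*)-\theta_*\|\le(\rho'+2\varepsilon)s\le(1-\varepsilon)\rho''s.$$

Since $V^\perp$ is one-dimensional, $e=(0,\lambda E(Xh))$ with $|\lambda|\le1-\varepsilon$. The link $\lambda h(T)+\chi(\theta_*^T\tilde X)$ then has summary $m$. So $\mathcal A(m)$ contains all these rotations within angle $\arcsin\rho'$ on either side of $m$. Letting $\rho'$ increase to $\rho$ gives

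$$\liminf_{t\to0}\Theta(P_t,s)\ge\arcsin\rho-2\pi/\nu.$$

Both sides of (4) are therefore approached at every ratio $\delta/s\in(0,1]$.

### 5.3 Tuning by an Oracle

Choosing $\eta$ by validation uses the labels beyond the slice means, so it is not a rule. It can still fail. Let $P$ be uniform on $[-\sqrt3,\sqrt3]^p$, to which Remark 2.2 applies.

The $j$-th cumulant of $\beta^TX$ is $c_j\sum_i\beta_i^j$. For even $j$, $c_j$ is a nonzero multiple of the $j$-th Bernoulli number, so $c_j\neq0$. Cumulants are polynomials in moments, and Lemma 3.1(b) gives $(\beta_i^{j-1})_{i\le p}\in L_\beta$ for $j=2,4,\dots,2p$. By the Vandermonde determinant, $L_\beta=R^p$ whenever the $\beta_i^2$ are distinct and nonzero. Hence, for any unit $m$ and $\gamma>0$, $\mathcal A(sm)$ contains a $\gamma$-net of all directions once $s$ is small.

Suppose $K$ rules, such as $K$ choices of kernel and weight in (1), return unit vectors $u_1,\dots,u_K$. A uniformly random unit vector $\beta$ satisfies $Ee^{\lambda u_l^T\beta}\le e^{\lambda^2/(2p)}$, so $E\max_l|u_l^T\beta|\le\sqrt{2\log(2K)/p}$. Some model with summary $sm$ therefore has

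$$\max_{l\le K}|u_l^T\beta|\le\sqrt{2\log(2K)/p}+\gamma.$$

When $\log K$ is small compared with $p$, even the best candidate is nearly orthogonal to the true direction.

## 6 Proofs of Lemmas

**Proof of Lemma 3.1** Write $T=\beta^TX$.

(a) Since $E(X)=0$, centering $h$ does not change $E(Xh(T))$. Every small multiple of the centered function is a link.

(b) The subspace $L_\beta$ is closed. By truncation, it contains $E(Xh(T))$ whenever $Xh(T)$ is integrable. Take $h(t)=t$ and $h(t)=jt^{j-1}$.

(c) The equality $L_\beta=\mathrm{span}(\beta)$ means that $E(u^TX|T)=0$ for all $u\perp\beta$. Eaton's theorem [8] states that an integrable random vector is spherical exactly when this holds for all orthogonal pairs.

(d) Suppose no such $h$ exists, and let $u\perp\beta$. On smooth compactly supported functions, the functional $h\mapsto E(u^TXh(T))$ vanishes on the common kernel of $Eh(T)$ and $E(Th(T))$. It is thus a linear combination of them, so $E(u^TX|T)$ is affine in $T$. It is also orthogonal to $1$ and $T$, hence zero. This gives $L_\beta=\mathrm{span}(\beta)$, a contradiction. ∎

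**Proof of Lemma 3.2** We use three standard results.

- *Tarski–Seidenberg* [4]: a set defined by polynomial inequalities and real quantifiers is semialgebraic.
- *Triangulation* [4]: a compact semialgebraic set has a finite triangulation in which a given closed semialgebraic subset is a subcomplex.
- *Resolution* [10]: for a nonzero real homogeneous polynomial $G$ in $d+1$ variables, there are a compact nonsingular real algebraic $d$-manifold $N$ and a regular map $\pi:N\to RP^d$ that is a diffeomorphism over $\{G\ne0\}$. In suitable analytic coordinates centered at any point of $N$, the pullback of $G$ is a monomial times a nonvanishing analytic function.

Assuming that the lemma fails, we compute a characteristic number modulo 2 in two ways.

*Step 1: labels.* Suppose each fiber has a unit vector $u$ with $|u^T\beta|\ge\gamma$ throughout it. Let $u_1,\dots,u_J$ be a $\gamma/2$-net of the sphere. The semialgebraic sets

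$$E_j=\{y:|u_j^T\beta|\ge\gamma/2\text{ for all unit }\beta\in\psi^{-1}(y)\}$$

cover $R^{d-1}$. Label $\beta\in\Omega$ by the least $j$ with $\psi(\beta)\in E_j$. The label is determined by the signs of finitely many rational functions $f_l$, each a polynomial in $\psi$. Discard those that vanish identically.

Let $G$ be the product of the polynomial defining $\Omega$ and all numerators and denominators of the $f_l$. Resolve $G$, and put $Z=\pi^{-1}\{G=0\}$. The labels pull back to a locally constant function on $N\setminus Z$. An analytic factor of a monomial is a monomial times a unit, so locally

$$f_l\circ\pi=z^{\alpha_l}\cdot(\text{nonvanishing analytic function}),\qquad\alpha_l\in\mathbb Z^d.\tag{6}$$

Let $\Lambda$ be the pullback of the dual tautological line bundle. Each linear form $u_j^T\beta$ gives a section $\sigma_j$ of $\Lambda$. This section has no zero on the closure of the region labeled $j$. The first Stiefel–Whitney class $w_1(\Lambda)$ is the pullback of the generator of $H^1(RP^d;\mathbb Z_2)$, and $\pi$ has degree one modulo 2. Hence

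$$\langle w_1(\Lambda)^d,[N]\rangle=1.\tag{7}$$

*Step 2: a simplicial formula.* Triangulate $N$ with $Z$ as a subcomplex. Each open $d$-simplex has a single label. For any simplex $\Delta$, let $\ell(\Delta)$ be the least label of a $d$-simplex containing it. Then $\sigma_{\ell(\Delta)}$ has no zero on the closed simplex $\Delta$.

For a face $\Delta\subset\Delta'$, put $c(\Delta,\Delta')=1$ if $\sigma_{\ell(\Delta)}/\sigma_{\ell(\Delta')}$ is negative on $\Delta$, and put $c(\Delta,\Delta')=0$ otherwise. Orient $\Lambda$ at the barycenter of each $\Delta$ by $\sigma_{\ell(\Delta)}$. Then $c$ records whether these orientations disagree along an edge of the barycentric subdivision, so $c$ represents $w_1(\Lambda)$. The simplicial cup product formula turns (7) into

$$\sum_{\Delta_0\subset\dots\subset\Delta_d}\ \prod_{i=1}^dc(\Delta_{i-1},\Delta_i)\equiv1\pmod2,\qquad\dim\Delta_i=i.\tag{8}$$

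*Step 3: localization.* Define the *depth* of a point as the number of coordinate hyperplanes that form $Z$ near it. At depth $i$, $N\setminus Z$ has $2^i$ local components. Depth is therefore constant on each open simplex.

If $\Delta\subset\Delta'$, the depth of $\Delta'$ is at most that of $\Delta$. If the depths are equal, nearby points of the two open simplices lie on the same coordinate hyperplanes and touch the same local components. In that case $\ell(\Delta)=\ell(\Delta')$ and $c(\Delta,\Delta')=0$. So only chains in which $\Delta_i$ has depth $d-i$ for every $i$ can contribute to (8). Call these chains *full*.

Fix a vertex $x$ of depth $d$, and a small coordinate cube in which $Z=\{z_1\cdots z_d=0\}$. An *orthant* is obtained by prescribing the sign $+$, $0$ or $-$ of each coordinate. Near $x$, an open simplex with vertex $x$ is connected and has constant depth, so it lies in one orthant. A full chain starting at $x$ thus determines a flag of orthants $O_0,\dots,O_d$, with $\dim O_i=i$ and $O_{i-1}\subset\overline{O_i}$.

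Each flag comes from exactly one full chain. To see this, suppose $\Delta_{i-1}$ has been found, and take an interior point of it close to $x$. Near that point, $O_{i-1}\cup O_i$ is a triangulated $i$-dimensional half-space with $\Delta_{i-1}$ in its boundary. Exactly one $i$-simplex of this half-space has $\Delta_{i-1}$ as a face, and this is $\Delta_i$.

Moreover, $\ell(\Delta_i)$ is the least label of a $d$-dimensional orthant whose closure contains $O_i$. Each ratio defining $c$ can be evaluated at $x$. Thus, for fixed $x$, the contribution of a flag to (8) depends only on its sequence of labels.

*Step 4: cancellation.* By (6), $z_i\,\partial_i\log|f_l\circ\pi|\to(\alpha_l)_i$ as $z\to0$ outside $Z$. If the $\alpha_l$ spanned $R^d$, the map $(f_l\circ\pi)_l$ would have rank $d$ at nearby points. This is impossible, since it factors through $R^{d-1}$.

There is therefore a nonzero integer vector $v$ with coprime entries that is orthogonal to every $\alpha_l$. At least one $v_i$ is odd. The involution

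$$z_i\mapsto(-1)^{v_i}z_i,\qquad i=1,\dots,d,$$

fixes each monomial $z^{\alpha_l}$. It preserves the signs of all $f_l\circ\pi$, and hence all labels. It fixes no $d$-dimensional orthant, and hence no flag. The flags at $x$ thus fall into pairs with equal contributions. Summing over $x$ shows that the left side of (8) is even, a contradiction. ∎

**Proof of Lemma 4.1** (a) Put $\theta_t=\theta'+t(\theta-\theta')$. The identity holds with

$$H=\int_0^1E\big(\tilde X\tilde X^T1(|\theta_t^T\tilde X|\le\varepsilon)\big)dt.$$

Since $E(\tilde X\tilde X^T)=I$, every unit vector $u$ satisfies

$$0\le u^T(I-H)u\le\int_0^1\frac{E\big((u^T\tilde X)^2(\theta_t^T\tilde X)^2\big)}{\varepsilon^2}dt\le\frac{4\kappa s^2}{\varepsilon^2}=\varepsilon.$$

(b) By (a), the map $\theta\mapsto z+\Pi(\theta-\Psi(\theta))$ is $\varepsilon$-Lipschitz on $\mathbb B\cap V$. As $\Psi(0)=0$, its values have norm at most $s+2\varepsilon s\le2s$. The contraction principle gives a unique fixed point, which is continuous in $z$. ∎

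## 7 Conclusion

The root-n convergence of the manifold regularizer cannot be upgraded to consistency of the direction for all links, unless the predictors are elliptical and plain SIR already suffices. For non-elliptical predictors with an exponential moment, every label-free rule has worst-case bias approaching 90 degrees at weak signals. For balanced binary responses in the range of Theorem 4.1, the best attainable bias is of order $\min\{1,\delta/s\}$. These are worst-case statements, and they are compatible with gains on particular data sets such as those reported in [3]. A general guarantee needs either a restriction on the model beyond monotonicity of the link, or more information from the labels than the slice means.
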